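\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\B}{\boldsymbol{\beta}}
\newcommand{\s}{\boldsymbol{\sigma}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}

\begin{document}

\title{On the free energy of the mixed even-spin Sherrington-Kirkpatrick model with ferromagnetic interaction: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of W.-K. Chen's variational formula for the limiting free energy of the mixed even-spin Sherrington-Kirkpatrick (SK) model with a ferromagnetic Curie-Weiss term and a possibly degenerate Gaussian external field. The proof integrates one variance estimate over the trial magnetization. It needs no decomposition of the configuration space, no exponential concentration and no uniform convergence. The only spin glass result it quotes is the Guerra-Toninelli theorem, which defines the SK free energy appearing in the formula. We also obtain (i) a finite-volume form of the formula, for independent disorder with finite variance, and (ii) a short proof of Chen's exponential estimate on the magnetization, for Gaussian disorder.
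\end{abstract}

\section{Introduction}

In the spin glass model of Sherrington and Kirkpatrick (SK) \cite{SK75}, the couplings may have a positive mean. This amounts to adding a Curie-Weiss (CW) term to a centered random Hamiltonian, and the result is called the SK model with ferromagnetic interaction (SKFI). Guerra and Toninelli \cite{GT03} showed that its free energy converges. W.-K. Chen \cite[Theorem 1]{C14} identified the limit for mixed even-spin couplings at every temperature: it is the maximum, over a trial magnetization, of an SK free energy with a shifted field minus a quadratic cost. The purpose of this note is to simplify the proof of that formula.

\smallskip

The simplest earlier proof that we know, and the closest to ours, is Chen's own. Following a classical treatment of the CW model (see \cite[Section 2]{G04}), it splits the partition function according to the $N+1$ values of the magnetization. This produces the maximum of $N+1$ random free energies. The maximum is exchanged with the expectation by Gaussian concentration and a union bound \cite[Lemma 2]{C14}, and then with the limit by the uniform convergence of convex functions \cite[Lemma 1]{C14}. Later approaches cover other interactions and use more tools. Camilli, Contucci and Mingione \cite{CCM22} combine a variance bound with adaptive interpolation and the concentration of the magnetization. H.-B. Chen \cite{HBC24} uses a Hamilton-Jacobi equation, and H.-B. Chen and Issa \cite{CI26} use the G\"artner-Ellis theorem and Varadhan's lemma. The last two arguments rely on the differentiability of the Parisi formula in the field.

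\smallskip

In our proof no random maximum appears. We look at the ratio of the linearized partition function to the true one, as a function of the trial magnetization. For every realization of the disorder, its integral is at least of order $N^{-1/2}$. If the two free energies were a fixed distance apart for every trial magnetization, a variance bound would force the mean of the ratio to be $O(N^{-1})$ throughout, which is too small. The ingredients are classical. Completing the square is the basis of the approximating Hamiltonian method \cite{BBZKT84} and is also used in \cite{C14}. The integration is a crude form of the Hubbard-Stratonovich transformation \cite{H59}. The variance is bounded by the martingale argument of Pastur and Shcherbina \cite{PS91}; see also \cite{ES81}. Our contribution is their combination through inequality \eqref{key} below, which removes the need for both lemmas of \cite{C14}. The variance of the logarithm of the same ratio is studied more finely by Dey and Kang \cite{DK26}, who take the results of \cite{C14} as input.

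\smallskip

We now define the model, in the notation of \cite{C14}. Fix $\beta\geq 0$, a real sequence $\B=(\beta_p)_{p\geq 1}$ with $\sum_{p\geq 1}2^p\beta_p^2<\infty$, and a Gaussian random variable $h$, which may have any mean and may be constant. For $\s\in\Sigma_N=\{-1,1\}^N$, let $m=m(\s)=N^{-1}\sum_{i\leq N}\sigma_i$ and
\begin{align*}
H_N(\s)=\frac{\beta N}{2}m^2+\sum_{p\geq 1}\frac{\beta_p}{N^{p-1/2}}\sum_{i_1,\ldots,i_{2p}\leq N}g_{i_1,\ldots,i_{2p}}\sigma_{i_1}\cdots\sigma_{i_{2p}}+\sum_{i\leq N}h_i\sigma_i.
\end{align*}
The couplings $g_{i_1,\ldots,i_{2p}}$ are standard Gaussian, the fields $h_i$ are copies of $h$, and all of these variables are independent. Write
$$
Z_N=\sum_{\s\in\Sigma_N}e^{H_N(\s)},\qquad F_N=\frac1N\E\ln Z_N,\qquad
\langle\psi\rangle=\frac{1}{Z_N}\sum_{\s\in\Sigma_N}\psi(\s)e^{H_N(\s)}.
$$
For $x\in\mathbb{R}$, deleting the CW term and replacing each $h_i$ by $x+h_i$ turns $Z_N$ and $F_N$ into quantities that we denote by $Z_N^{SK}(\B,x+h)$ and $F_N^{SK}(\B,x+h)$. Finally, set
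$$
v=\Var h+\sum_{p\geq 1}\beta_p^2.
$$

\section{Main results}

This section contains the statements. All of them are proved in Section \ref{proofs}.

\subsection{The variational formula for the free energy}

The SK free energy is defined by the theorem of Guerra and Toninelli \cite{GT02}, which we use in the same form as \cite{C14}: for each $x\in\mathbb{R}$, the sequence $NF_N^{SK}(\B,x+h)$ is superadditive, so that
\begin{align}\label{GT}
F^{SK}(\B,x+h):=\lim_{N\to\infty}F_N^{SK}(\B,x+h)=\sup_{N\geq 1}F_N^{SK}(\B,x+h),
\end{align}
and this limit is finite. For $\mu\in[-1,1]$, put
$$
f_N(\mu)=F_N^{SK}(\B,\beta\mu+h)-\frac{\beta\mu^2}{2},\qquad
f(\mu)=F^{SK}(\B,\beta\mu+h)-\frac{\beta\mu^2}{2}.
$$
Since $|m|\leq 1$, each $f_N$ is $2\beta$-Lipschitz, and hence so is $f$. In particular, these functions attain their maxima.

\begin{theorem}[{\cite[Theorem 1]{C14}}]\label{thm1}
For all $\beta\geq 0$, $\B$ and $h$ as above,
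$$
\lim_{N\to\infty}F_N=\max_{\mu\in[-1,1]}\left\{F^{SK}(\B,\beta\mu+h)-\frac{\beta\mu^2}{2}\right\}.
$$
\end{theorem}

We derive it from a comparison at fixed $N$, in which the disorder need not be Gaussian.

\begin{theorem}\label{thm2}
Let $\beta\geq 0$ and $\B$ be as above. Assume only that the couplings and fields are independent, that the couplings have mean zero and variance one, and that the fields are copies of a square-integrable $h$. Then for every $N\geq 1$,
$$
0\leq F_N-\max_{\mu\in[-1,1]}f_N(\mu)\leq \frac{2e^{\beta/4}\sqrt{1+4v}}{N^{1/4}}.
$$
\end{theorem}

For Gaussian disorder, an error of this order also follows from the proof in \cite{C14}. We have not tried to optimize it.

\subsection{The location of the magnetization}

Let $\Omega$ be the set of maximizers of $f$ on $[-1,1]$. The companion estimate to Theorem \ref{thm1} comes from the same ratio of partition functions.

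\begin{proposition}[{\cite[Proposition 1]{C14}}]\label{prop1}
Let the disorder be Gaussian, as in Theorem \ref{thm1}, and let $U\subset[-1,1]$ be at positive distance from $\Omega$. There is a constant $K$ such that $\E\langle I(m\in U)\rangle\leq Ke^{-N/K}$ for all $N$, where $I$ denotes the indicator. Consequently, $\langle I(m\in U)\rangle\to 0$ almost surely.
\end{proposition}

The further results of \cite{C14} on the overlap and the magnetization build on Theorem \ref{thm1} and Proposition \ref{prop1}. We do not revisit them.

\section{Proofs}\label{proofs}

Section \ref{sec:free} proves the two theorems, and Section \ref{sec:mag} proves the proposition. Both concern the random variables
$$
\rho_\mu=\left\langle \exp\left(-\frac{\beta N}{2}(m-\mu)^2\right)\right\rangle,\qquad D_\mu=-\ln\rho_\mu,\qquad \mu\in[-1,1].
$$
Note that $0\leq D_\mu\leq 2\beta N$. Expanding the square shows that
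$$
\rho_\mu=\frac{e^{-\beta N\mu^2/2}\,Z_N^{SK}(\B,\beta\mu+h)}{Z_N},
$$
and therefore
\begin{align}\label{mean}
\E D_\mu=N\bigl(F_N-f_N(\mu)\bigr).
\end{align}

\subsection{Integrating over the trial magnetization}\label{sec:free}

We need one standard estimate, whose proof we include.

\begin{lemma}\label{lem1}
Under the assumptions of Theorem \ref{thm2}, $\Var D_\mu\leq 4vN$ for every $\mu\in[-1,1]$.
\end{lemma}

\begin{proof}
List the fields $h_i$, and then the coefficients $\beta_pN^{1/2-p}g_{i_1,\ldots,i_{2p}}$ in order of increasing $p$, as $x_1,x_2,\ldots$. They are independent, and $\sum_k\Var x_k=vN$. Each $x_k$ enters $H_N(\s)$ multiplied by $\pm1$. Changing it by $t$ thus multiplies every Gibbs probability by a factor in $[e^{-2|t|},e^{2|t|}]$, so $D_\mu$ is $2$-Lipschitz in $x_k$.

Let $M_k=\E(D_\mu\,|\,x_1,\ldots,x_k)$. By independence, for fixed $x_1,\ldots,x_{k-1}$,
\begin{align}\label{increment}
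M_k-M_{k-1}=\phi(x_k)-\E\phi(x_k)\quad\mbox{for some $2$-Lipschitz $\phi$.}
\end{align}
The conditional variance of this increment is at most $\E(\phi(x_k)-\phi(\E x_k))^2\leq 4\Var x_k$. The increments are orthogonal, and the bounded martingale $M_k$ converges to $D_\mu$ almost surely and in $L^2$. Summing over $k$ gives the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Let $\delta=F_N-\max f_N$. By \eqref{mean}, $N\delta=\min_\mu\E D_\mu\geq 0$, which is the lower bound. It follows that $N^2\delta^2\leq(\E D_\mu)^2\leq 2D_\mu^2+2(D_\mu-\E D_\mu)^2$ for every $\mu$. Multiply by $\rho_\mu=e^{-D_\mu}\leq 1$ and use $x^2e^{-x}\leq 1$ for $x\geq 0$ to get
\begin{align}\label{key}
N^2\delta^2\rho_\mu\leq 2+2(D_\mu-\E D_\mu)^2.
\end{align}
On the other hand, whatever the value of $m$, the points $\mu\in[-1,1]$ with $|m-\mu|\leq N^{-1/2}$ form an interval of length at least $N^{-1/2}$. Hence
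\begin{align}\label{mass}
\int_{-1}^1\rho_\mu\,d\mu=\left\langle\int_{-1}^1e^{-\beta N(m-\mu)^2/2}\,d\mu\right\rangle\geq\frac{e^{-\beta/2}}{\sqrt N}.
\end{align}
Integrate \eqref{key} over $[-1,1]$ and take expectations. By \eqref{mass} and Lemma \ref{lem1},
$$
e^{-\beta/2}N^{3/2}\delta^2\leq 4+16vN\leq 4(1+4v)N,
$$
which is the upper bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Let $\mu$ maximize $f$. By \eqref{GT} we have $f_N\leq f$, so Theorem \ref{thm2} gives
$$
f_N(\mu)\leq F_N\leq f(\mu)+O(N^{-1/4}).
$$
Both sides converge to $f(\mu)$.
\end{proof}

\begin{remark}
The supremum in \eqref{GT} is only a convenience. The functions $f_N$ share a Lipschitz constant, so their maxima converge whenever they converge pointwise. Thus the formula of Theorem \ref{thm1} holds under the assumptions of Theorem \ref{thm2}, provided that the SK limits on its right-hand side exist.
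\end{remark}

\begin{remark}
Lemma \ref{lem1} is the only place where the proof of Theorem \ref{thm2} uses independence, and some input of this kind is necessary. Take $\B=\mathbf{0}$ and $\beta>0$, and let all the $h_i$ equal one symmetric random sign. Put $\psi(\mu)=\ln(2\cosh(\beta\mu+1))-\beta\mu^2/2$. By spin-flip symmetry and the case $h=1$ of Theorem \ref{thm1}, $F_N\to\max\psi$, whereas $f_N(\mu)=(\psi(\mu)+\psi(-\mu))/2$. All maximizers of $\psi$ are positive, since $\psi'(0)>0$ and $\psi(\mu)>\psi(-\mu)$ for $\mu>0$. Hence $\max f_N$ is a constant smaller than $\max\psi$, and the formula fails.
\end{remark}

\subsection{An exponential bound for Gaussian disorder}\label{sec:mag}

For the magnetization we use the usual exponential version of the martingale argument.

\begin{proof}[\bf Proof of Proposition \ref{prop1}]
Let $0<s\leq 1$. In \eqref{increment}, let $x_k'$ be an independent copy of the Gaussian variable $x_k$. By Jensen's inequality and symmetry,
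\begin{align*}
\E e^{-s(\phi(x_k)-\E\phi(x_k))}&\leq \E\cosh\bigl(s(\phi(x_k)-\phi(x_k'))\bigr)\\
&\leq\E\cosh\bigl(2s(x_k-x_k')\bigr)=e^{4s^2\Var x_k}.
\end{align*}
Successive conditioning and bounded convergence give $\E e^{-s(D_\mu-\E D_\mu)}\leq e^{4s^2vN}$. Since $\langle I(m=\mu)\rangle\leq\rho_\mu\leq\rho_\mu^s=e^{-sD_\mu}$, we conclude from \eqref{mean} that
\begin{align}\label{exp}
\E\langle I(m=\mu)\rangle\leq\exp\bigl(-sN(F_N-f_N(\mu))+4s^2vN\bigr).
\end{align}

The closure of $U$ is compact and disjoint from $\Omega$, so $f\leq\max f-3\varepsilon$ on $U$ for some $\varepsilon>0$. By Theorem \ref{thm1} and $f_N\leq f$, we have $F_N-f_N\geq 2\varepsilon$ on $U$ for all large $N$. Choose $s$ with $4sv\leq\varepsilon$, and sum \eqref{exp} over the at most $N+1$ values of $m$ in $U$. For large $N$ this yields
$$
\E\langle I(m\in U)\rangle\leq (N+1)e^{-s\varepsilon N},
$$
and the stated bound follows for all $N$ once $K$ is large enough. That bound is summable, so $\sum_N\langle I(m\in U)\rangle$ is almost surely finite and its terms tend to zero.
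\end{proof}

\end{document}
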